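# ProxS: Exact Parameter-Update Noise for Deep Spiking Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking Neural Networks (SNNs) are trained with surrogate gradients. The AdaS optimizer (Zhou et al., 2026) scores each step by its parameter-update noise, the amount by which it falls short of the ideal proximal step. However, this noise has only been estimated through a proxy on a surrogate objective. We ask how large it is for the true, discontinuous loss, and how much of it any optimizer can remove. We answer both questions for wide, single-timestep networks with $L$ spiking layers and Gaussian weights. Above a critical step size, the term omitted by the proxy is asymptotically the whole loss. Below it, an optimizer using a fixed surrogate removes a vanishing fraction of the noise when $L\ge2$. The best surrogate and optimizer together remove a fraction $\Theta(2^{-9L/10})$. Even with any subpolynomial number of adaptive forward and backward passes, the best fraction is $\Theta(2^{-3L/5})$. We propose ProxS, whose two modes attain the first limit with its exact constant and the second up to a universal constant.

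## 1. Introduction

SNNs communicate through binary spikes, so their loss is piecewise constant in the hidden weights. Training replaces the missing derivative by a surrogate and passes the result to an optimizer. With no true gradient to compare against, it is hard to say how good the resulting step is.

Zhou et al. (2026) proposed a measure that needs no gradient: the excess of the proximal objective over its minimum, which they call parameter-update noise. They regard the minimum as intractable and replace it by the value at the current parameters. They evaluate this proxy on a surrogate objective, and design AdaS to control it. Their original definition, however, makes sense for the spiking loss itself. This raises a question: *what is the exact noise, and how much of it can a better optimizer remove?*

We show that the ideal update flips a few first-layer spikes and relies on the later thresholds to amplify them. Choosing those spikes is a spin-glass problem, and forward and backward passes reveal less about its solution with every added layer. Our contributions are as follows:

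- We determine the minimum of the proximal objective, including its leading constant. For width $n$, the critical step size is $n^{-(2^L-1)/(2^{L-1}+1)}$.
- We prove noise lower bounds for fixed surrogates, for arbitrary surrogates, and for arbitrary algorithms making $n^{o(1)}$ passes. They require no continuity or stability of the algorithm.
- We propose ProxS, which matches the last two bounds. It identifies an optimal surrogate, and shows that smoothing the forward pass gains a factor exponential in depth over every surrogate.

## 2. Related Work

### 2.1. Surrogate Gradients

Zenke & Vogels (2021) compared surrogate shapes and scales experimentally, and Kang et al. (2026) proposed adaptive and asymmetric surrogates. Gygax & Zenke (2024) related surrogates to stochastic neurons. Jeong et al. (2025) gave sample-complexity bounds for straight-through training of two-layer networks. Eilers et al. (2024) showed that the neural tangent kernel diverges for activations with jumps, and constructed a kernel for surrogate training. These works do not compare a surrogate step with the best step for the discontinuous loss. The soft mode of ProxS propagates firing probabilities, an idea used by Soudry et al. (2014).

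### 2.2. Random Networks and Algorithmic Barriers

That a random threshold layer takes the square root of small distances goes back to Amari (1974). Jonasson et al. (2023) proved noise sensitivity of deep sign networks. The closest results to ours show that one gradient step finds adversarial inputs in random networks with continuous activations (Bartlett et al., 2021; Montanari & Wu, 2022). We treat discontinuous activations, compute the global optimum, and bound all algorithms that make few passes.

Like Montanari & Wu, we use Gaussian conditioning (Bolthausen, 2014), here in the sequential form of Lu (2021). Our decomposition by scales is inspired by algorithmic thresholds in spin glasses (Subag, 2021; El Alaoui et al., 2021), for which Huang & Sellke (2022) proved hardness against Lipschitz algorithms. The existence of our limiting constant adapts the superadditivity idea of Guerra & Toninelli (2002).

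## 3. Methodology

### 3.1. Parameter-Update Noise of the Spiking Objective

Fix a depth $L$, a threshold $\vartheta\in\mathbb R$, pairwise non-parallel unit inputs $x_1,\dots,x_B$, and labels $y_i=\pm1$. Every hidden layer has width $n$. With $H(z)=\mathbf 1\{z\ge0\}$, the margins and spikes are

$$z_i^1=W^1x_i-\vartheta,\qquad s_i^\ell=H(z_i^\ell),\qquad z_i^{\ell}=n^{-1/2}W^\ell s_i^{\ell-1}-\vartheta\quad(2\le\ell\le L).$$

The parameters are $\theta=(W^1,\dots,W^L,v)$. The signed outputs and the loss are

$$F_i=n^{-1/2}y_iv^\top s_i^L,\qquad f(\theta)=\frac1B\sum_i\mathcal L(F_i),\qquad \mathcal L(x)=\log(1+e^{-x}).$$

**Definition 3.1. (Parameter-Update Noise; Zhou et al., 2026).** For an update $r$ and step size $\eta$, let

$$h(r)=\frac{\|r\|^2}{2\eta}+f(\theta+r),\qquad \mathcal N(r)=h(r)-\inf h.$$

Applied to this loss, their proxy equals $\mathcal N(r)-\mathcal N(0)$. We call $1-\mathcal N(r)/\mathcal N(0)$ the *fraction of noise removed* by $r$.

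**Assumption 3.2. (Wide Gaussian Network).** The entries of $\theta$ are independent standard Gaussians, and $n\to\infty$. The step size is $\eta=n^{-\lambda}$ for a fixed $0\le\lambda<2-2^{-L}$.

Let $\Phi$ be the standard normal distribution function and $\varphi_\sigma$ the density of $N(0,\sigma^2)$. The limiting firing rates and the densities of margins at zero are

$$\nu_0=1,\qquad\nu_\ell=\Phi(-\vartheta/\sqrt{\nu_{\ell-1}}),\qquad p_\ell=\varphi_{\sqrt{\nu_{\ell-1}}}(\vartheta).$$

Put $D_1(x)=x$ and $D_\ell(x)=p_\ell\sqrt{2D_{\ell-1}(x)/\pi}$. Then $D_L(x)=\kappa x^a$ for a constant $\kappa>0$, where $a=2^{1-L}$. Finally, set

$$b=\frac{1+a}3,\qquad \lambda_c=\frac{2-a}{1+a},\qquad \Lambda=\sqrt\kappa\,(2p_1)^b\,n^{(2-a)/6}.$$

### 3.2. The Ideal Update

Two constants govern the results. Let $\mathcal S_k$ be the family of sets $S$ of positive integers with $\sum_{j\in S}j^2\le k^3$. Let $Y$ be the centered Gaussian process with $Y(\emptyset)=0$ and $\mathbb E(Y(S)-Y(S'))^2=|S\triangle S'|^a$. This is fractional Brownian motion restricted to indicator vectors. Define

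$$E_a=\lim_{k\to\infty}k^{-(1+a)/2}\,\mathbb E\max_{S\in\mathcal S_k}Y(S).$$

For $\omega\ge0$ and $G\sim N(0,1)$, let $w_\omega(g)=C_\omega\sqrt{(g-\omega)_+}$, normalized by $\mathbb Ew_\omega(G)^3=3$. Define

$$I_\omega=\mathbb Ew_\omega(G),\qquad J_\omega=\mathbb E[Gw_\omega(G)],\qquad A_a=\max_{\omega\ge0}J_\omega I_\omega^{(a-1)/2}.$$

**Proposition 3.3.** *The limit and the maximum exist. Moreover, $A_a\ge3^{-1/6}J_0>0$, $\;2^{(a-1)/2}A_a\le E_a\le3$, and $E_1=A_1$.*

For $E>0$, consider the scalar problems

$$V(E)=\sum_{i=1}^B\min_{\rho\ge0}\Big\{\frac{\rho^2}{2\eta}+\frac1B\mathcal L(F_i+E\Lambda\rho^b)\Big\},\tag{1}$$

with minimizers $\hat\rho_i(E)$. Their scale is $\rho_*=(\eta\Lambda)^{1/(2-b)}$ if $\lambda\ge\lambda_c$, and $\rho_*=(\log n/\Lambda)^{1/b}$ otherwise. Differences between values of $V$ have scale $\Xi=\rho_*^2/\eta$.

**Theorem 3.4.** *We have $\inf h=V(E_a)+o_P(\Xi)$. In particular,*

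$$\mathcal N(0)\asymp_P(\eta^{1+a}n^{2-a})^{1/(5-a)}\ \text{ if }\lambda\ge\lambda_c,\qquad \mathcal N(0)=f(\theta)-o_P(1)\ \text{ if }\lambda<\lambda_c.$$

*Any update with noise $o_P(\Xi)$ has $\|r\|^2=(1+o_P(1))\sum_i\hat\rho_i(E_a)^2$. All but a vanishing fraction of this squared norm lies in $O_P((n\rho_*)^{2/3})$ rows of $W^1$.*

At small step sizes, the ideal update therefore has length proportional to $\eta^{3/(5-a)}$. It cannot be $-\eta$ times a generalized gradient that is independent of $\eta$. All proofs are in Appendix A.

### 3.3. Irreducible Noise in Spiking Networks

**Definition 3.5. (Update Rules).** A *multi-pass rule* knows the batch, $W^1$, $v$, and a random state independent of $\theta$. It runs the spiking forward pass on the batch. It then computes $n^{o(1)}$ products $W^\ell u$ or $(W^\ell)^\top u$, with $2\le\ell\le L$ and adaptively chosen real vectors $u$. It outputs any measurable function of what it has seen, optionally plus a multiple of $\theta$.

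A *surrogate rule* uses only transposed products after the spiking forward pass. A *fixed-surrogate rule* uses only the products of ordinary backpropagation,

$$g_i^L=v,\qquad g_i^{\ell-1}=n^{-1/2}(W^\ell)^\top\big(\psi_\ell(z_i^\ell)\odot g_i^\ell\big),$$

where each $\psi_\ell$ is bounded, measurable, independent of $n$, and not almost everywhere constant.

A step of AdaS, AdamW or Lion with a sigmoid, arctangent or rectangular surrogate is a fixed-surrogate rule, whatever its hyperparameters. Multi-pass rules also include line searches, zeroth-order methods and inner proximal solvers with $n^{o(1)}$ iterations.

**Theorem 3.6.** *Let $L\ge2$ and $\lambda>1/2$. Every fixed-surrogate rule satisfies $\mathcal N(r)\ge(1-o_P(1))\mathcal N(0)$.*

**Theorem 3.7.** *Every surrogate rule satisfies*

$$\mathcal N(r)\ge V(a^{3/4}A_a)-V(E_a)-o_P(\Xi).$$

**Theorem 3.8.** *There is a universal constant $C_0$ such that every multi-pass rule satisfies*

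$$\mathcal N(r)\ge V(C_0\sqrt a)-V(E_a)-o_P(\Xi).$$

### 3.4. ProxS: Matching Surrogate Widths to the Update

ProxS uses a Gaussian surrogate in each layer after the first. Its width equals the part of the coming change in margins that the forward pass cannot predict. Each width is proportional to the square root of the previous one. Set

$$E^{\rm hard}=a^{3/4}A_a,\qquad E^{\rm soft}=2^{(a-1)/2}\sqrt a\,A_a,$$

and let $w,I,J$ correspond to a maximizing $\omega$ in $A_a$.

---
**Algorithm 1** ProxS

**Require:** a mode (hard or soft) and its constant $E$. Run steps 1–5 for each sample $i$.

1. Set $k=\lceil(1+1/\log n)(2p_1n\hat\rho_i(E))^{2/3}\rceil$.
2. For $\ell\ge2$, set $\bar\sigma_\ell^2=D_{\ell-1}(kI/n)$ (hard) or $\bar\sigma_\ell^2=\frac12D_{\ell-1}(2kI/n)$ (soft).
3. From $\mu^1=s_i^1$, compute $\bar z^\ell=n^{-1/2}W^\ell\mu^{\ell-1}-\vartheta$, with $\mu^\ell=H(\bar z^\ell)$ (hard) or $\mu^\ell=\Phi(\bar z^\ell/\bar\sigma_\ell)$ (soft).
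4. From $g^L=y_iv$, compute $g^{\ell-1}=(W^\ell)^\top q^\ell$, where $q^\ell$ is the unit vector along $\varphi_{\bar\sigma_\ell}(\bar z^\ell)\odot g^\ell$.
5. Set $S_i=\{j:\ 2p_1n|z^1_{ij}|<k\,w((1-2s^1_{ij})g^1_j)\}$.
6. For each $j$ lying in exactly one $S_i$, add $-(1+1/n)z^1_{ij}x_i^\top$ to row $j$ of $W^1$.
---

The hard mode is a surrogate rule. The soft mode uses one extra forward pass.

**Theorem 3.9.** *In either mode, ProxS satisfies $\mathcal N(r)\le V(E)-V(E_a)+o_P(\Xi)$.*

## 4. Comparison With Other Optimizers

Solving (1) asymptotically (Appendix A.3) gives a direct comparison. Suppose $h(r)=V(E)+o_P(\Xi)$. If $\lambda>\lambda_c$, the fraction of noise removed tends to $(E/E_a)^{6/(5-a)}$. If $\lambda<\lambda_c$, then $h(r)/\inf h$ tends to $(E_a/E)^{6/(1+a)}$.

*Table 1.* Best performance in each class as $n\to\infty$. The constants in $\Theta$ are universal.

| Class | Attained by | Fraction removed, $\lambda>\lambda_c$ | $h(r)/\inf h$, $\lambda<\lambda_c$ |
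|---|---|---|---|
| Fixed surrogate, including AdaS ($L\ge2$, $\lambda>\frac12$) | $r=0$ | $0$ | $\infty$ |
| Any surrogate | hard ProxS | $\Theta(2^{-9L/10})$ | $\Theta(2^{9L/2})$ |
| $n^{o(1)}$ passes | soft ProxS, up to a constant | $\Theta(2^{-3L/5})$ | $\Theta(2^{3L})$ |
| Unrestricted | ideal update | $1$ | $1$ |

With one spiking layer, hard ProxS is asymptotically ideal. For $L=2,3,4$ and $\lambda>\lambda_c$, Proposition 3.3 limits every surrogate rule to removing at most $63\%$, $38\%$ and $22\%$ of the noise.

## 5. Conclusion

We computed the exact parameter-update noise of wide spiking networks. At small step sizes and large depth, almost all of it is beyond any optimizer that makes few passes. For such optimizers, one smoothed forward pass already gives the optimal dependence on depth.

The results concern fully connected networks with one timestep, Gaussian weights and a fixed batch. Width tends to infinity before depth, and convergence is slow when $L$ is large. We report no experiments. Low noise means fitting the current batch cheaply, and we make no claim that it improves generalization.

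# A. Proofs of Propositions and Theorems

Besides the Hoeffding, Bernstein and Gaussian concentration inequalities, we use two facts about centered Gaussian vectors $X,Y\in\mathbb R^m$. If $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max X\le\mathbb E\max Y$ (Sudakov–Fernique). If these squared increments differ by at most $\delta$, the expected maxima differ by at most $\sqrt{\delta\log m}$ (Chatterjee, 2005).

## A.1. Proof of Proposition 3.3

Write $\mathfrak m(k)=\mathbb E\max_{\mathcal S_k}Y$. Sets in $\mathcal S_k$ have at most $3^{1/3}k$ elements, and

$$|\mathcal S_k|\le e^k\prod_j(1+e^{-j^2/k^2})\le e^{2k}.\tag{2}$$

Hence $\mathfrak m(k)\le3k^{(1+a)/2}$.

If $S_0,\dots,S_{m-1}\in\mathcal S_k$, then $\bigcup_i\{mj-i:j\in S_i\}\in\mathcal S_{mk}$. Since $(\sum_id_i)^a\ge m^{a-1}\sum_id_i^a$, comparison with $m$ independent copies of $Y$ gives $\mathfrak m(mk)\ge m^{(1+a)/2}\mathfrak m(k)$. As $\mathfrak m$ is monotone, $k^{-(1+a)/2}\mathfrak m(k)$ converges to its supremum.

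Hölder's inequality gives $I_\omega\le3^{1/3}\mathbb P(G>\omega)^{2/3}$, and $\mathbb E[G^2w_\omega]\to0$ as $\omega\to\infty$. Also $J_\omega^2\le I_\omega\mathbb E[G^2w_\omega]$. So the continuous function defining $A_a$ vanishes at infinity and attains its maximum. Taking $\omega=0$ gives the lower bound on $A_a$.

Let $g_j$ be independent standard Gaussians. By the law of large numbers, the set $\{j:j\le kw(g_j)\}$ has size $\sim kI$, with $\sum g_j\sim kJ$ and $\sum j^2\sim k^3$. On sets of size at most $m$ we have $|S\triangle S'|^a\ge(2m)^{a-1}|S\triangle S'|$. Compare $Y$ with $\sum_Sg_j$ on the members of $\mathcal S_{(1+\epsilon)k}$ of size at most $m=(1+\epsilon)kI$. Letting $k\to\infty$ and then $\epsilon\to0$ gives $E_a\ge2^{(a-1)/2}A_a$.

Finally, every $S\in\mathcal S_k$ satisfies

$$\sum_{j\in S}g_j\le\omega|S|+\frac k{C_\omega^2}+\sum_{j\ge1}\Big(g_j-\omega-\frac{j^2}{C_\omega^2k^2}\Big)_+.\tag{3}$$

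By comparison with an integral, the last sum has mean at most $k(J_\omega-\omega I_\omega-C_\omega^{-2})$. Taking $\omega=0$ gives $E_1\le J_0\le A_1$. □

## A.2. Reduction to First-Layer Flips

**Conventions.** Let $T=n^{o(1)}$ bound the number of products, and put $N=(T+2)\log n$. The notation $\tilde O$ hides powers of $N$, and $c>0$ is a small constant that may change. Vector errors are in Euclidean norm. Estimates not marked with a subscript $P$ hold outside an event of probability $e^{-\Omega(N^2)}$, so they survive union bounds over $e^{O(N)}$ cases. In particular, they hold simultaneously for all integers $k$ with $n^{\epsilon_0}\le k=O(n^{0.6})$, where $\epsilon_0>0$ is small and fixed. Statements involving the unperturbed outputs $F_i$ hold with probability tending to one. Put

$$t=\frac kn,\qquad t_\ell=t^{2^{1-\ell}},\qquad\rho_k=\frac{k^{3/2}}{2p_1n},\qquad\Delta_k=\sqrt{\kappa kt^a}=\Lambda\rho_k^b.$$

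Applying Hoeffding's inequality layer by layer gives $\|s_i^\ell\|^2/n=\nu_\ell+O(n^{-c})$ and convergence of the Gram matrix of the vectors $s_i^\ell/\sqrt n$. The limit is positive definite. In the first layer, indicators of half-spaces with distinct boundaries are linearly independent. In each later layer, the limiting margins then have a nondegenerate joint Gaussian law.

For sample $i$, let $s_i^\ell(S)$ be the spikes obtained by flipping the first-layer spikes in $S$. Define

$$X_i(S)=n^{-1/2}y_iv^\top(s_i^L(S)-s_i^L),\qquad \operatorname{cost}_i(S)=\sum_{j\in S}(z_{ij}^1)^2.$$

When we write $S\in\mathcal S_k$, neurons are identified with their ranks by $|z^1_{ij}|$. By Bernstein's inequality, the $j$-th smallest value is $((1+o(1))j+\tilde O(1))/(2p_1n)$, uniformly for $j\le n^{0.95}$. Thus $S\in\mathcal S_k$ implies $\operatorname{cost}_i(S)\le(1+o(1))\rho_k^2$. Conversely, $\operatorname{cost}_i(S)\le\rho_k^2$ implies $S\in\mathcal S_{(1+o(1))k}$.

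Fix any constant $C$. Call binary vectors $(u^1,\dots,u^L)$ *admissible* for sample $i$ if $\|u^1-s_i^1\|^2\le Ck$ and

$$u^\ell=H(n^{-1/2}W^\ell u^{\ell-1}-\vartheta+\chi^\ell)\quad\text{for some }\|\chi^\ell\|\le C\rho_k.$$

**Lemma A.1.** *There are $e^{\tilde O(k)}$ admissible sequences. Any two for the same sample satisfy*

$$n^{-1}\|u^\ell-u'^\ell\|^2=D_\ell\big(n^{-1}\|u^1-u'^1\|^2\big)+O(n^{-c}t_\ell).$$

*Proof.* We use induction on $\ell$. The family of admissible prefixes of length $\ell-1$ is independent of $W^\ell$. Take two endpoints $u,u'$ and put $\sigma^2=\|u-u'\|^2/n=O(t_\ell^2)$.

In one row, the two margins before adding $\chi^\ell$ differ by $U\sim N(0,\sigma^2)$. Given $U$, the first margin is Gaussian with mean $-\vartheta+O(|U|)$ and variance $\nu_{\ell-1}+O(n^{-c})$. Their signs therefore differ with probability $(p_\ell+O(n^{-c}))\sigma\sqrt{2/\pi}$. Uniformly over pairs, the number of disagreements is within $\tilde O(\sqrt{knt_\ell})=O(n^{1-c}t_\ell)$ of its mean.

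Similarly, for every $u$ at most $\tilde O(k)$ margins lie in $[-t,t]$. At most $\|\chi^\ell\|^2/t^2=O(k)$ entries of $\chi^\ell$ exceed $t$ in size. So $\chi^\ell$ changes $\tilde O(k)$ spikes, which can happen in $e^{\tilde O(k)}$ ways. The inequality $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ completes the induction. □

**Lemma A.2.** *(a) If $\|r\|\le\rho_k$, there are disjoint sets $S_i$, determined by $W^1$ and the first-layer block $R^1$ of $r$, such that*

$$F_i(\theta+r)-F_i=X_i(S_i)+O(n^{-c}\Delta_k).\tag{4}$$

*The rows of $R^1$ in $S_i$ have total squared norm at least $\operatorname{cost}_i(S_i)$.*

*(b) For any sets $S_i$ of cost at most $\rho_k^2$, step 6 of Algorithm 1 satisfies (4) and $\|r\|^2\le(1+1/n)^2\sum_i\operatorname{cost}_i(S_i)$.*

*Proof.* Put $t'=n^{0.1}t$. Call neuron $j$ bad if two samples have margins in $[-t',t']$ there, or if row $j$ of $R^1$ has norm above $t'$. In (b), also call $j$ bad if $j\in S_i$ and $|z^1_{ij}|>t'$. Pairs of margins have bounded joint density, so there are $\tilde O(1+nt'^2+\rho_k^2/t'^2)=O(n^{-c}k)$ bad neurons.

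In (a), let $S_i$ consist of the good neurons flipped for sample $i$. A flip requires row norm at least $|z^1_{ij}|$. This gives disjointness and the cost bound. In (b), a good neuron flips for sample $i$ exactly when it belongs to $S_i$.

In both cases the spikes at $\theta+r$ are admissible, because $\|R^\ell u\|/\sqrt n\le\|r\|$ for binary $u$. By Lemma A.1, the last layer differs from $s_i^L(S_i)$ in $O(n^{1-c}t^a)$ places. The vector $v$ is independent of the admissible family, so a Gaussian union bound gives an output difference $\tilde O(\sqrt{kn^{-c}t^a})$. Updating $v$ contributes at most $\|r\|=O(n^{-c}\Delta_k)$. □

**Lemma A.3.** *We have $\max_{\mathcal S_k}X_i=(E_a+o(1))\Delta_k$. For fixed $\epsilon>0$, all $S,S'\in\mathcal S_{2k}$ with $|S\triangle S'|\le\epsilon k$ satisfy $|X_i(S)-X_i(S')|\le5\epsilon^{a/2}\Delta_k$.*

*Proof.* Given the hidden weights, $X_i$ is a Gaussian process. By Lemma A.1, its squared increments are $\kappa n^{-a}|S\triangle S'|^a+O(n^{-c}t^a)$. Chatterjee's bound and (2) give the expected maximum. The maximum concentrates because all variances are $O(\Delta_k^2/k)$. The second claim is a union bound over at most $e^{8k}$ pairs. □

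## A.3. Proof of Theorem 3.4

Each objective in (1) is $1/\eta$-strongly convex, and its minimizer solves

$$B\rho^{2-b}\big(1+e^{F_i+E\Lambda\rho^b}\big)=b\eta E\Lambda.$$

Here $F_i=O_P(1)$ and $\eta\Lambda^{2/b}\asymp n^{\lambda_c-\lambda}$. It follows that $\hat\rho_i(E)\asymp_P\rho_*$. The quantity $E\Lambda\hat\rho_i^b$ tends to zero if $\lambda>\lambda_c$, and is asymptotic to $(\lambda_c-\lambda)\log n$ if $\lambda<\lambda_c$. Substitution gives, in probability,

$$f(\theta)-V(E)\sim\frac{2-b}{2b\eta}\sum_i\Big(\frac{b\eta E\Lambda}{B(1+e^{F_i})}\Big)^{6/(5-a)}\qquad(\lambda>\lambda_c),$$

$$V(E)\sim\frac B{2\eta}\Big(\frac{(\lambda_c-\lambda)\log n}{E\Lambda}\Big)^{6/(1+a)}\to0\qquad(\lambda<\lambda_c).$$

These yield the ratios in Section 4. At $\lambda=\lambda_c$, strong convexity gives $f(\theta)-V(E)\asymp_P\Xi\asymp1$. In all cases, rescaling $\rho$ shows that $V(E+o(1))=V(E)+o_P(\Xi)$. By Assumption 3.2, $k_*=(2p_1n\rho_*)^{2/3}$ lies between a positive power of $n$ and $\tilde O(\sqrt n)$.

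**Long updates.** Let $\|r\|>\rho_*\log n$. If $\lambda\le\lambda_c$, then $h(r)\ge\frac12\Xi\log^2n$, while $V(E)=O_P(\Xi)$. If $\lambda>\lambda_c$, we claim that $h(r)\ge f(\theta)\ge V(E)$. For $\|r\|\le n^{-0.2}$, Lemmas A.2 and A.3 bound the decrease in loss by $4\Lambda\|r\|^b<\|r\|^2/(2\eta)$. For larger $r$, the penalty exceeds $n^{0.1}/2$ because $\lambda_c\ge1/2$.

**Lemma A.4.** *(a) Apply Lemma A.2(a) at radius $\rho_*\log n$. Suppose the resulting sets satisfy $X_i(S_i)\le(E+o(1))\Delta_k$ whenever $S_i\in\mathcal S_k$. Then $h(r)\ge V(E)-o_P(\Xi)$.*

*(b) Suppose that for every $k$ and $i$ there is a set of cost at most $(1+o(1))\rho_k^2$ with $X_i\ge(E-\delta_n)\Delta_k$, where $\delta_n\to0$. Let $\delta_n'\to0$ with $\delta_n'\gg\delta_n+n^{-c}$. Using the sets for $k_i=\lceil(1+\delta'_n)(2p_1n\hat\rho_i(E))^{2/3}\rceil$ in step 6 gives $h(r)\le V(E)+o_P(\Xi)$.*

*Proof.* For (a), long updates were treated above. Otherwise, let $k_i$ be the least integer above $k_*/\log n$ with $\operatorname{cost}_i(S_i)\le\rho_{k_i}^2$. Then $\rho_{k_i}^2=\operatorname{cost}_i(S_i)+o(\rho_*^2)$. By (4), output $i$ rises by at most $E'\Lambda\rho_{k_i}^b$, where $E'=E+o(1)$. Strong convexity gives

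$$h(r)\ge V(E')+\frac1{2\eta}\Big[\|r\|^2-\sum_i\operatorname{cost}_i(S_i)+\sum_i(\rho_{k_i}-\hat\rho_i(E'))^2\Big]-o(\Xi),\tag{5}$$

and the bracket is nonnegative. In (b), Lemma A.2(b) shows that output $i$ rises by at least $E\Lambda\hat\rho_i^b$, while $\|r\|^2\le(1+o(1))\sum_i\hat\rho_i^2$. □

By Lemma A.3, both parts apply with $E=E_a$, the first uniformly in $r$. This determines $\inf h$. If $\mathcal N(r)=o_P(\Xi)$, then $r$ is not long and the bracket in (5) is $o_P(\rho_*^2)$. This gives the stated norm, and shows that the rows in $\bigcup_iS_i$ carry almost all of it. □

## A.4. Response of the Network to an Adaptive Rule

Fix a sample and drop its index. Let a rule stop at time $T$, and let $S\in\mathcal S_{2k}$ be determined by what it has seen. Put $u^\ell=s^\ell(S)$ and $d^\ell=u^\ell-s^\ell$. After time $T$, append the products $W^\ell u^{\ell-1}$ for $\ell=2,\dots,L$.

By inserting dummy products of permitted types, we may assume that the order of layers and directions is deterministic. By Gram–Schmidt, we may assume that the forward query vectors $e_\tau$ of each matrix are orthonormal, and likewise its backward query vectors $q_\tau$. A redundant query is replaced by an arbitrary new direction.

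For one matrix $W=W^\ell$, let $P$ and $\Pi$ project onto its earlier forward and backward queries. Given the past, $\Pi^\perp WP^\perp$ is still standard Gaussian on its subspace. After adding auxiliary Gaussian components, we can therefore write

$$We_\tau=\Pi We_\tau+\Pi^\perp\xi_\tau,\qquad W^\top q_\tau=PW^\top q_\tau+P^\perp\gamma_\tau,\tag{6}$$

where each $\xi_\tau$ or $\gamma_\tau$ is a standard Gaussian vector independent of the past.

Let $Q$ and $\Gamma^{\ell-1}$ have as columns the $q_\tau$ and $\gamma_\tau$ of $W^\ell$. Let $\Gamma^L=yv$, assigned to time $0$. Put $\alpha^\ell=(\Gamma^\ell)^\top d^\ell$, so that $X(S)=\alpha^L/\sqrt n$.

By (6),

$$We_\tau=\xi_\tau+\sum_{\tau'<\tau}q_{\tau'}\big(\langle\gamma_{\tau'},e_\tau\rangle-\langle q_{\tau'},\xi_\tau\rangle\big).$$

The vector $s^{\ell-1}$ was queried before every backward product. The inner product of a Gaussian vector with an earlier unit vector is $\tilde O(1)$. Expanding $u^{\ell-1}$ in the $e_\tau$ thus gives

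$$n^{-1/2}W^\ell u^{\ell-1}-\vartheta=Z+n^{-1/2}Q\hat\alpha,\qquad Z=\sum_\tau\beta_\tau\xi_\tau-\vartheta,\tag{7}$$

with $\beta_\tau=\langle e_\tau,u^{\ell-1}\rangle/\sqrt n$ and $\hat\alpha=\alpha^{\ell-1}+\tilde O(\|d^{\ell-1}\|)$.

As $\beta$ ranges over all real vectors, $H(Z)$ takes $e^{O(N)}$ values, one of which is $s^\ell$. This family depends only on the $\xi_\tau$, so it is independent of $\Gamma^\ell$. Hence

$$\|(\Gamma^\ell)^\top(H(Z)-s^\ell)\|=\tilde O(\|H(Z)-s^\ell\|).\tag{8}$$

Define

$$Z_\tau=\sum_{\tau'\le\tau}\beta_{\tau'}\xi_{\tau'}-\vartheta,\qquad\sigma_\ell(\tau)^2=\sum_{\tau'>\tau}\beta_{\tau'}^2,\qquad K_\tau=\operatorname{diag}\varphi_{\sigma_\ell(\tau)}(Z_\tau).$$

Thus $\sqrt n\,\sigma_\ell(\tau)$ is the distance from $u^{\ell-1}$ to the span of the forward queries made to $W^\ell$ by time $\tau$. Let $M^\ell=n^{-1/2}(\Gamma^\ell)^\top K_TQ$.

**Lemma A.5.** *Fix $\epsilon>0$. On the event $\sigma_2(T)^2\ge\epsilon t$, the following hold for $2\le\ell\le L$ and all $\tau$ from the end of the spiking forward pass to $T$.*

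*(a) $\alpha^\ell=M^\ell\alpha^{\ell-1}+O(n^{-c}\sqrt{knt_\ell})$.*

*(b) If $x$ is supported on times at most $\tau$, then $M^\ell x$ is within $O(n^{-c}t_\ell^{-1/2}\|x\|)$ of a vector $x'$, also supported on times at most $\tau$, with*

$$\|x'\|^2\le\frac{p_\ell}{2\sqrt\pi\,\sigma_\ell(\tau)}\|x\|^2.$$

*(c) $u^\ell=\Phi(Z_\tau/\sigma_\ell(\tau))+\zeta+O(n^{-c}\sqrt{nt_\ell})$, where $\|\zeta\|^2=(1+O(n^{-c}))np_\ell\sigma_\ell(\tau)/\sqrt\pi$. If $\ell<L$, the projection of $\zeta$ onto the forward queries made to $W^{\ell+1}$ by time $\tau$ is $\tilde O(1)$, and*

$$\sigma_{\ell+1}(\tau)^2\ge(1-o(1))\,p_\ell\sigma_\ell(\tau)/\sqrt\pi.$$

*Proof.* We use induction on $\ell$, carrying the bounds $\sigma_\ell(\tau)\asymp t_\ell$ and $\|\alpha^{\ell-1}\|=\tilde O(\sqrt{knt_{\ell-1}})$. They hold for $\ell=2$. Lemma A.1 and (a)–(c) pass them to the next layer.

The coefficients $(\beta,\hat\alpha)$ depend on the whole history. We therefore first prove the estimates for deterministic coefficients obeying these bounds and $\|\beta\|^2=\nu_{\ell-1}+O(n^{-c})$. We then take a union bound over a grid of mesh $n^{-10}$, which has $e^{O(N)}$ points. Rounding to the grid changes the smooth expressions negligibly. It changes $\tilde O(1)$ spikes, because at a grid point the margins are independent given time $T$, with densities $O(1/t_\ell)$.

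For fixed coefficients, the pairs $(Z_{\tau,j},\Gamma^\ell_{j\cdot})$ are i.i.d. in $j$, and their two components are independent. Since $\int\varphi_\sigma^2=1/(2\sqrt\pi\sigma)$, Bernstein's inequality gives

$$(\Gamma^\ell)^\top K_\tau^2\Gamma^\ell=\frac{np_\ell}{2\sqrt\pi\,\sigma_\ell(\tau)}\big(\mathrm{Id}+O(n^{-c})\big),\qquad\operatorname{tr}K_\tau^2=O(n/t_\ell).\tag{9}$$

For (a), condition on time $T$. The shift $\delta=n^{-1/2}Q\hat\alpha$ is then known, and $\|\delta\|=\tilde O(t_\ell\sqrt k)$. The variables $H(Z_j+\delta_j)-H(Z_j)$ are independent, each has a fixed sign, and their means are $(K_T\delta)_j+O(\delta_j^2/t_\ell^2)$. By (9), Cauchy–Schwarz and Bernstein's inequality, $\tilde O(\sqrt{knt_\ell})$ of them are nonzero, and

$$(\Gamma^\ell)^\top\big(H(Z+\delta)-H(Z)\big)=M^\ell\hat\alpha+\tilde O\big(k+(knt_\ell)^{1/4}\big).$$

For the actual coefficients, Lemma A.1 now shows that the term (8) is $\tilde O(\sqrt{nt_\ell})$. By (9), so is $M^\ell(\hat\alpha-\alpha^{\ell-1})$. All these errors are $O(n^{-c}\sqrt{knt_\ell})$.

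For (b), consider an entry $\langle\gamma,K_Tq\rangle$ with $q$ known by time $\tau$. If $\gamma$ appears after $\tau$, it is independent of $q$ and of all the $\xi$'s, so the entry is $\tilde O(1/t_\ell)$. Otherwise, condition on time $\tau$. The diagonal entries of $K_T$ are independent and $O(1/t_\ell)$, and their means form $K_\tau$. Hoeffding's inequality puts the entry within $\tilde O(1/t_\ell)$ of $\langle\gamma,K_\tau q\rangle$. Now use (9) and $\|Qx\|=\|x\|$.

For (c), put $\zeta=H(Z)-\Phi(Z_\tau/\sigma_\ell(\tau))$. The decomposition holds because $u^\ell$ and $H(Z)$ differ in $\tilde O(\sqrt{knt_\ell})$ places. The value of $\|\zeta\|^2$ follows from Bernstein's inequality and $\int\Phi(1-\Phi)=1/\sqrt\pi$. Given time $\tau$, the coordinates of $\zeta$ are independent, centered and bounded. Its projection onto the span of $\Phi(Z_\tau/\sigma_\ell(\tau))$ and the earlier queries is therefore $\tilde O(1)$. Projecting $u^\ell$ off that span gives the last inequality. □

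The recursion for $D_\ell$ and the chain rule give two identities that we use below:

$$\prod_{\ell=2}^L\frac{p_\ell}{2\sqrt\pi\,\sigma_\ell}=\begin{cases}8^{-(L-1)/2}D_L(x)/x=a^{3/2}\kappa x^{a-1}&\text{if }\sigma_\ell^2=D_{\ell-1}(x),\\[2pt] D_L'(2x)=a\kappa(2x)^{a-1}&\text{if }\sigma_\ell^2=\frac12D_{\ell-1}(2x).\end{cases}\tag{10}$$

## A.5. Proof of Theorem 3.6

**The backward queries are spread out.** We show by downward induction that $g_i^\ell=\Gamma^\ell m_i+\tilde O(1)$ for vectors $m_i$ with $\|m_i\|\asymp1$. This is clear for $\ell=L$.

Suppose it holds at $\ell\ge2$, and put $o_i=\psi_\ell(z_i^\ell)\odot g_i^\ell$. Its entries are $\tilde O(1)$, and

$$\langle o_i,o_{i'}\rangle/n=\Psi_{ii'}\langle m_i,m_{i'}\rangle+o(1),$$

where $\Psi$ is the second-moment matrix of $\psi_\ell$ applied to the limiting margins. Those margins have a positive joint density and $\psi_\ell$ is nonconstant, so $\Psi\succ0$. By the Schur product theorem, the eigenvalues of the displayed Gram matrix are bounded below. Hence the entries of $Q$ are $\tilde O(n^{-1/2})$.

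Also $\langle\xi_\tau,o_i\rangle=\tilde O(\sqrt n)$ for the $\xi_\tau$ of the forward pass, since $\Gamma^\ell$ is independent of that pass. Equation (6) gives the claim at $\ell-1$, with $m_i=Q^\top o_i/\sqrt n$.

**The output barely moves.** Let $\|r\|\le\rho_k$. Use (7) with $u^\ell$ equal to the spikes at $\theta+r$, which are admissible and can be computed by the appended products. The new margins are $Z+n^{-1/2}Q\hat\alpha+\chi^\ell$, where $\|\chi^\ell\|\le\rho_k$. The middle term has entries $\tilde O(\|\hat\alpha\|/n)$.

A union bound over a grid of $\beta$ shows that $O(nx)$ entries of $Z$ lie in $[-x,x]$, for all $x\ge t$. Therefore $u^\ell$ and $H(Z)$ differ in $\tilde O(\|\hat\alpha\|+k)$ places. Together with (8) and Lemma A.1, this gives

$$\|\alpha^\ell\|=\tilde O\big(\|\alpha^{\ell-1}\|+k+\sqrt{nt_\ell}\big).$$

Since $\|\alpha^1\|=\tilde O(k)$, each output changes by $\tilde O(k/\sqrt n+t^{a/2})$.

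If $\lambda>\lambda_c$, take $\rho_k\sim\rho_*\log n$. The change is $\Delta_k\tilde O(t^{(1-a)/2}+k^{-1/2})=o(\Xi)$. If $1/2<\lambda\le\lambda_c$, take $\rho_k\sim\sqrt\eta\log n$. Then $k\le n^{1/2-c}$, and the change is $o(1)$. In both cases it is $o_P(\mathcal N(0))$, and longer updates have $h(r)\ge f(\theta)$. □

## A.6. Proof of Theorem 3.7

By Lemma A.4(a), it suffices to bound $X(S)$ for a set $S\in\mathcal S_k$ determined by the rule. If $|S|<\epsilon k$, Lemma A.3 gives $X(S)\le5\epsilon^{a/2}\Delta_k$. So assume $|S|\ge\epsilon k$.

The only forward queries up to time $T$ are the $B$ spike vectors. Their Gram matrix is nondegenerate, so the projection of $d^{\ell-1}$ onto them has norm $O(\|d^{\ell-1}\|^2/\sqrt n)$. By Lemma A.1, $\sigma_\ell(T)^2\sim D_{\ell-1}(|S|/n)$. Lemma A.5(a,b) and (10) give

$$X(S)\le n^{-1/2}a^{3/4}\sqrt\kappa\,(|S|/n)^{(a-1)/2}\|\alpha^1\|+o(\Delta_k).$$

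For a fixed unit vector $e$, we have $\langle e,\alpha^1\rangle=\sum_{j\in S}g_j$. Here the $g_j=(1-2s_j^1)(\Gamma^1e)_j$ are i.i.d. standard Gaussians, independent of the ranks. Only the first $\tilde O(k)$ terms of the last sum in (3) can be nonzero, so that sum concentrates. Hence

$$\sum_{j\in S}g_j\le kJ_\omega+\omega(|S|-kI_\omega)+o(k).$$

If $|S|\ge kI_0$, take $\omega=0$. Otherwise choose $\omega$ with $kI_\omega=|S|$. This uses at most $n$ values of $\omega$, all in a bounded interval. In either case,

$$|S|^{(a-1)/2}\sum_{j\in S}g_j\le(A_a+o(1))k^{(1+a)/2}.$$

A union bound over a $1/n$-net of vectors $e$ gives the same bound with $\|\alpha^1\|$ in place of the sum. Letting $\epsilon\to0$, we obtain $X(S)\le(a^{3/4}A_a+o(1))\Delta_k$. □

## A.7. Proof of Theorem 3.8

The case $L=1$ follows from $E_1\le3$. Let $L\ge2$, and let $S_0\in\mathcal S_k$ be determined by the rule. In this proof $C$ denotes universal constants.

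**Randomizing the output.** Fix $0<\epsilon<1/4$. Independently toggle each of the $k$ lowest ranks with probability $\epsilon$, obtaining $S\in\mathcal S_{2k}$. By Lemma A.3, $X(S_0)\le X(S)+C\epsilon^{a/2}\Delta_k$.

The centered part of this randomization has squared norm $\sim\epsilon(1-\epsilon)k$ and is independent of the queries up to known signs. The projection argument of Lemma A.5(c) gives $\sigma_2(T)^2\ge\epsilon t/2$. Regarding the toggles as part of the random state, Lemma A.5(a,b) yields

$$X(S)=n^{-1/2}M^L\cdots M^2\alpha^1+o(\Delta_k).$$

Split the coordinates of $\alpha^1$ into blocks $\alpha^{(x)}$, for $x=4,2,1,\frac12,\dots$, according to whether their time satisfies $xt/2<\sigma_2(\tau)^2\le xt$. There are $O(\log(1/\epsilon))$ nonempty blocks. Each is an interval of times, because $\sigma_2$ is nonincreasing.

**Early queries are weakly amplified.** Let $\tau$ be the last time of a block. Lemma A.5(c) gives $\sigma_\ell(\tau)^2\ge(\frac12-o(1))D_{\ell-1}(xt)$ for every $\ell$. Apply Lemma A.5(b) at this same $\tau$ in every layer. By (10),

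$$|M^L\cdots M^2\alpha^{(x)}|\le(1+o(1))\sqrt{a\kappa(xt)^{a-1}}\,\|\alpha^{(x)}\|.\tag{11}$$

**Late queries are weakly correlated with the output.** We first count small sets. For $0<y\le1$, the number of sets with $\sum j^2\le16k^3$ and at most $yk$ elements is at most

$$e^{16yk}\,y^{-3yk/2}\prod_j\big(1+y^{3/2}e^{-yj^2/k^2}\big)\le e^{Ck\sqrt y}.$$

For $y>1$, the final bound follows from (2).

Fix $x$ and a backward time $\tau$ of $W^2$. Let $P$ project onto the earlier forward queries of $W^2$. Consider all $u=s^1(S')$ with $S'\in\mathcal S_{2k}$ and $\|P^\perp u\|^2\le xk$. Each differs from $H(Pu-\frac12)$ in at most $4xk$ places. There are only $e^{O(N)}$ such rounded patterns, and two vectors with the same pattern differ in at most $8xk$ places. So the family has at most $e^{Ck\sqrt x}$ members.

This family is known before time $\tau$, so it is independent of the columns of $\Gamma^1$ from time $\tau$ onward. Gaussian concentration gives, for all its members,

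$$\sum_{\tau'\ge\tau}\langle\gamma_{\tau'},P^\perp u\rangle^2\le C\,xk\cdot k\sqrt x.$$

Take a union bound over $\tau$, and then let $\tau$ be the first time of the block. We have $P^\perp u^1=P^\perp d^1$ and $\langle\gamma_{\tau'},Pd^1\rangle=\tilde O(\sqrt k)$. Therefore

$$\|\alpha^{(x)}\|\le Ckx^{3/4}.\tag{12}$$

**Summing over scales.** By (11) and (12),

$$X(S)\le C\sqrt a\,\Delta_k\sum_xx^{1/4+a/2}+o(\Delta_k)\le C\sqrt a\,\Delta_k.$$

The constant does not depend on $\epsilon$. Choose $\epsilon$ with $\epsilon^{a}\le a$ and apply Lemma A.4(a). □

## A.8. Proof of Theorem 3.9

We analyze one sample with deterministic $k$, using only that sample's products. A union bound then covers the random $k$ of step 1. Each $\Gamma^\ell$ now has a single column $\gamma^\ell$. Put $\bar K=\operatorname{diag}\varphi_{\bar\sigma_\ell}(\bar z^\ell)$, and write $\approx$ for equality up to a factor $1+O(n^{-c})$.

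**Backward pass.** The entries of $\bar z^\ell$ are conditionally i.i.d. Gaussian with variance $\nu_{\ell-1}+O(n^{-c})$, and they are independent of $\gamma^\ell$. As in (9), $\|\bar K\gamma^\ell\|^2\approx np_\ell/(2\sqrt\pi\bar\sigma_\ell)$.

We claim that $\|g^\ell-\gamma^\ell\|=\tilde O(1)$, which holds at $\ell=L$. If it holds at $\ell$, then

$$q^\ell=\bar K\gamma^\ell/\|\bar K\gamma^\ell\|+O(n^{-c}).\tag{13}$$

For each earlier $\xi_\tau$ of $W^\ell$, independence gives $\langle\bar K\xi_\tau,g^\ell\rangle=\tilde O(\|\bar K\xi_\tau\|)$. Hence $\langle\xi_\tau,q^\ell\rangle=\tilde O(1)$. By (6),

$$g^{\ell-1}-\gamma^{\ell-1}=\sum_\tau e_\tau\big(\langle\xi_\tau,q^\ell\rangle-\langle e_\tau,\gamma^{\ell-1}\rangle\big)=\tilde O(1),$$

where the sum runs over the earlier forward queries. This proves the claim.

**Selected set.** Only $\tilde O(\sqrt k)$ entries of $g^1-\gamma^1$ exceed $k^{-1/4}$ in size, and $w$ is $\frac12$-Hölder. Replacing $g^1$ by $\gamma^1$ in step 5 therefore changes $O(n^{-c}k)$ elements, each with margin $\tilde O(t)$. Since $\gamma^1$ is independent of $z^1$, Bernstein's inequality gives

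$$|S|\approx kI,\qquad\alpha^1\approx kJ,\qquad\operatorname{cost}(S)\approx\rho_k^2.$$

**Centers and widths.** Let $P$ project onto the forward queries made to $W^{\ell+1}$ by time $T$. We claim that, for $\ell<L$,

$$\|u^\ell-\mu^\ell\|^2\approx n\bar\sigma_{\ell+1}^2,\qquad\|P(u^\ell-\mu^\ell)\|=O(n^{-c}\sqrt{nt_\ell}).\tag{14}$$

In hard mode, and for $\ell=1$ in either mode, $P$ projects onto $\mu^\ell=s^\ell$. Then (14) follows from Lemma A.1 and $\|Pd^\ell\|\le\|d^\ell\|^2/\|s^\ell\|$. In particular, Lemma A.5 applies.

The vector $\mu^{\ell-1}$ was queried before every backward product. So (14) at $\ell-1$ implies

$$\sigma_\ell(T)\approx\bar\sigma_\ell,\qquad\|Z_T-\bar z^\ell\|_\infty=O(n^{-c}t_\ell).\tag{15}$$

Only $\tilde O(nt_\ell)$ entries of $\bar z^\ell$ lie within $t_\ell\log n$ of zero, and Gaussian tails make the others negligible. In soft mode it follows that $\|\Phi(Z_T/\sigma_\ell(T))-\mu^\ell\|=O(n^{-c}\sqrt{nt_\ell})$. Lemma A.5(c) then gives (14) at $\ell$, completing the induction.

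**Output.** In the same way, (15) gives $\|(K_T-\bar K)\gamma^\ell\|=O(n^{-c}\sqrt{n/t_\ell})$. With (13), this yields $M^\ell\approx(p_\ell/(2\sqrt\pi\bar\sigma_\ell))^{1/2}$. By Lemma A.5(a) and (10) with $x=kI/n$,

$$X(S)\approx n^{-1/2}kJ\prod_{\ell=2}^LM^\ell\approx E\Delta_k,$$

where $E$ is $E^{\rm hard}$ or $E^{\rm soft}$. Lemma A.4(b) with $\delta_n'=1/\log n$, together with Theorem 3.4, completes the proof. □
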